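# Exact Dimension-Free Conditions for the Convergence of Linear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the algorithm**

$$h_{k+1}=h_k+\gamma_k(b_k-A_kh_k),\qquad A_k=X_kW_k^*,\quad b_k=X_ky_k,$$

**in Hilbert space, for gains with $k\gamma_k$ nonincreasing. The empirical second moments of the data are assumed to converge in norm, and the limit $A$ of the means of $A_k$ to be stable. No bound is placed on the means of $\|A_k\|$. We prove that the algorithm solves the limiting equation for all such data if and only if $\sum\gamma_k=\infty$ and $\gamma_k=O(1/(k\log k))$. In particular, the gain $1/k$ fails. For least squares data ($W_k=X_k$) we find the exact size of the failure. If $A\ge\lambda I$, the residual variance is $\sigma^2$, and the means of $A_k$ converge at the rate $\theta/\log n$, then the worst asymptotic error with gain $1/k$ is $\sigma\theta/(\pi\sqrt\lambda)$. We also obtain a sharp series test for noise-free least squares data, and a two-sided finite-sample bound whose constants do not depend on the dimension.**

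***Index Terms*—Stochastic approximation, adaptive filtering, law of large numbers, Hilbert space, triangular truncation, dependent data.**

## I. INTRODUCTION

The LMS filter, recursive instrumental variable methods, and temporal difference learning all lead to recursions

$$h_{k+1}=h_k+\gamma_k(b_k-A_kh_k),\qquad k=1,2,3,\dots.\tag{1.1}$$

A long-standing aim has been to deduce their convergence from laws of large numbers for the coefficients, so that no particular model of dependence is needed. Fritz [3], Györfi [5], and Walk and Zsidó [16] did this for $\gamma_k=1/k$, allowing infinite-dimensional spaces, under hypotheses that keep $n^{-1}\sum_{k\le n}\|A_k\|$ bounded. Kouritzin [6] dispensed with that hypothesis for positive semidefinite $d\times d$ matrices: if their means tend to a positive definite $A$, then $h_n\to h$ exactly when the means of $b_k$ tend to $Ah$. His proof recovers the missing bound from the trace inequality $\sum\|A_k\|\le d\,\|\sum A_k\|$, and so depends on the dimension. Rates in fixed dimension were later obtained by Tadić [15] and by Kouritzin and Sadeghi [7]. More recent work giving finite-sample bounds or weaker moment conditions (e.g., [2], [11], [12]) assumes independent, Markov, or martingale difference noise.

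We ask what the law of large numbers yields when finite dimensionality cannot be used. For data in regression form it still forces convergence, also in the nonsymmetric case raised in [6], but only for smaller gains. The critical gain is $1/(k\log k)$, which is just large enough to have a divergent sum. With the gain $1/k$, the LMS algorithm can converge to a wrong point although all empirical second moments, and hence the least squares estimates, converge. We determine exactly how far away that point can be. The same method gives finite-sample bounds. For Gaussian data with summable correlations, these have the usual order $\sqrt{d/n}$ once $n$ is nearly linear in $d$.

The logarithm comes from triangular truncation of matrices. Its growth was found by Kwapień and Pełczyński [8], and the sharp constants by Angelos, Cowen, and Narayan [1] and Mathias [10]. Oswald [13] and Oswald and Zhou [14] used it to analyze cyclic relaxation and Kaczmarz methods, and our block form (3.2) is the standard one in that subject. Our extremal data use sinusoidal regressors, whose effect on LMS was analyzed by Glover [4].

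## II. NOTATION AND RESULTS

### A. Notation List

$H$ and $F$ are real Hilbert spaces, and $d=\dim H\le\infty$.

$|x|$ is the norm of a vector, $\|B\|$ is the operator norm, and $I$ is the identity.

$X_k,W_k:F\to H$ are bounded operators, $y_k\in F$, and

$$A_k=X_kW_k^*,\qquad b_k=X_ky_k.\tag{2.1}$$

The gains satisfy

$$\gamma_k=c_k/k,\qquad c_1\ge c_2\ge\cdots>0.\tag{2.2}$$

Intervals are sets of consecutive integers. An interval $J$ has $|J|$ elements, and $\gamma(J)=\sum_{k\in J}\gamma_k$.

For a given $h\in H$, we put $v_k=h_k-h$, $\ \xi_k=y_k-W_k^*h$, and $z_k=X_k\xi_k=b_k-A_kh$.

$a\wedge b$ and $a\vee b$ are the minimum and maximum. The constant $C$ may change from line to line.

### B. The Main Results and Discussion

Theorems 1–4 are deterministic, so they apply to random data one sample path at a time.

Call the data *admissible* if the arithmetic means of each of

$$X_kX_k^*,\qquad W_kW_k^*,\qquad A_k,\qquad b_k,\qquad |y_k|^2$$

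converge in norm, and the limit $A$ of the means of $A_k$ has its spectrum in the open right half plane. The limit of the means of $b_k$ is denoted by $b$. Call the data *symmetric* if $W_k=X_k$ for all $k$. Then (1.1) is the LMS algorithm.

**Theorem 1:** For gains satisfying (2.2), the following are equivalent.

i) $h_n\to A^{-1}b$ for all $H$ and $F$, all admissible data, and all $h_1$.

ii) The same holds for all symmetric admissible data on separable spaces.

iii) $\sum_k\gamma_k=\infty$ and $\sup_k\,\gamma_k\,k\log k<\infty$.

Larger gains require a rate in the law of large numbers. Suppose that $\epsilon_n$ is positive, nonincreasing, and tends to zero, and that

$$\Big\|\frac1n\sum_{k=1}^nA_k-A\Big\|\le(1+o(1))\,\epsilon_n.\tag{2.3}$$

Define

$$\vartheta_n=\frac{c_n\epsilon_n\log n}{\pi},\qquad \tau_n=\sum_{k=2}^n\frac1{k(1+\vartheta_k^2)}.$$

We call such a sequence $\{\epsilon_n\}$ *slow* if $\epsilon_n\log n$ is nondecreasing.

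**Theorem 2:** Let the data be symmetric and admissible and satisfy (2.3), with $A\ge\lambda I$ and $\lambda>0$. Let $\sum\gamma_k=\infty$, $\ h=A^{-1}b$, and $\sigma^2=\lim n^{-1}\sum_{k\le n}|\xi_k|^2$.

a) If $\vartheta=\limsup\vartheta_n$ is finite, then

$$\limsup_{n\to\infty}|h_n-h|\le\frac{\sigma\vartheta}{\sqrt\lambda}.$$

b) If every $\xi_k$ is zero, $\gamma_k=1/k$, and $\{\epsilon_n\}$ is slow, then $|h_n-h|=O(\exp(-\lambda'\tau_n))$ for every $\lambda'<\lambda$.

Both bounds are attained, constants included.

**Theorem 3:** Let $\{\epsilon_n\}$ be slow, $\lambda>0$, and $\sigma\ge0$. There are symmetric admissible data on separable spaces which satisfy (2.3) with $A=\lambda I$, $b=0$, and $|y_k|=\sigma$, and there is a unit vector $u$, such that the following hold for $h_1=u$.

a) If $\vartheta_n\to\vartheta\in(0,\infty)$, then $h_n\to(\sigma\vartheta/\sqrt\lambda)\,u$.

b) If $\sigma=0$ and $\gamma_k=1/k$, then $\liminf|h_n|\exp(\lambda'\tau_n)>0$ for every $\lambda'>\lambda$.

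Taking $\gamma_k=1/k$ and $\epsilon_n=\theta/\log n$ gives the formula in the abstract. Parts b) show that, for this gain, a slow rate guarantees convergence for all noise-free symmetric admissible data if and only if

$$\sum_{n\ge2}\frac1{n\,\epsilon_n^2\log^2n}=\infty.$$

Thus the critical rate is $1/\log n$ with noise and $1/\sqrt{\log n}$ without it.

For the finite-sample result we use the gain $1/k$ and start the recursion at a time $m$.

**Theorem 4:** Let $M\ge1$ and $0<\beta<\lambda$. There are $\rho_0,C>0$, depending only on $M,\lambda,\beta$, with the following property. Let $h\in H$, and let $A$ satisfy $\|A\|\le M$ and $\|\exp(-sA)\|\le M\exp(-\lambda s)$ for $s\ge0$. Suppose that for each $k\in[m,n)$ there is an integer $w_k\ge1$ with

$$\rho_k:=\frac{w_k}{k}\log(2+w_k\wedge d)\le\rho_0$$

such that every interval $J\subset[k,2k\wedge n)$ satisfies

$$\Big\|\sum_{l\in J}(A_l-A)\Big\|\le\rho_0k,\qquad\sum_{l\in J}|\xi_l|^2\le\sigma^2k,$$

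$$\Big\|\sum_{l\in J}X_lX_l^*\Big\|\vee\Big\|\sum_{l\in J}W_lW_l^*\Big\|\le M(|J|+w_k).$$

Let $\delta_k$ be the maximum of $k^{-1}|\sum_{l\in J}z_l|$ over these intervals. Then

$$|v_n|\le C\Big[(m/n)^\beta|v_m|+\max_{m\le k<n}(k/n)^\beta(\delta_k+\sigma\rho_k)\Big],\tag{2.4}$$

$$\delta_k\le C\Big[\max_{k\le l\le2k\wedge n}|v_l|+\sigma\rho_k\Big].\tag{2.5}$$

The quantity $\delta_k$ is the residual of the normal equations at $h$, which governs the error of the batch estimate. By Theorem 3 a), the logarithm in $\rho_k$ cannot be replaced by $o(\log w_k)$ when $d=\infty$.

**Corollary 1:** Let $\gamma_k=1/k$, and assume all the conditions of admissibility except the one on $b_k$. If $d=\infty$, assume also that the means of $X_kX_k^*$ and $W_kW_k^*$ converge at the rate $o(1/\log n)$. Then $h_n\to h$ if and only if $n^{-1}\sum_{k\le n}b_k\to Ah$.

By Theorem 3 a), both implications can fail at the rate $\theta/\log n$, however small $\theta>0$ is.

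**Corollary 2:** Let $H=\mathbb R^d$, $F=\mathbb R$, $\gamma_k=1/k$, and $\sigma>0$. Suppose that $\zeta_k=(X_k,W_k,\xi_k/\sigma)$ is a centered stationary Gaussian sequence with $EX_k\xi_k=0$. Suppose that $A=EX_kW_k^T$ is as in Theorem 4 with $\lambda>1$. Put $r_j=\|E\zeta_{k+j}\zeta_k^T\|$ and assume, for some $a\in(0,1]$, that

$$\sum_{j\ge0}r_j^2\le M,\qquad\sum_{j=0}^{l-1}r_j\le Ml^{1-a}\quad\text{for all }l\ge1.$$

Let $0<\eta<1$, $\ D=d+\log(n/\eta)$, and $n>m=\lceil C_1D^{1/a}\log(2+d)\rceil$. Then, with probability at least $1-\eta$,

$$|h_n-h|\le C_2\Big[\sigma\sqrt{D/n}+\sigma Dn^{-a}+\frac mn\big(\sigma+|h_m-h|\big)\Big].$$

Here $C_1$ and $C_2$ depend only on $M,\lambda,a$.

For $a=1$ and $|h_m-h|=O(\sigma)$, the bound has order $\sigma\sqrt{D/n}$ as soon as $n\ge CD\log^2(2+d)$. The case $a<1$ permits long-range dependence.

*Remark:* Gains with $k\gamma_k\to\infty$ fail already for $H=\mathbb R$. Take $X_k=W_k=1$, and let $y_k=(-1)^k$ except on sparse runs of ones, each of length $o(k)$ and total gain at least one.

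*Remark:* In [6] the vectors $b_k$ are arbitrary. In infinite dimensions some condition such as ours on $|y_k|^2$ is needed, even when (2.3) holds at a polynomial rate. Let $f_k$ be orthonormal, $x_k=k^{-1/8}f_k$, and

$$A_k=I+k^{3/4}f_kf_k^*,\qquad b_k=kx_{k+1}-(k-1)x_k.$$

The means of $A_k$ tend to $I$ at the rate $n^{-1/4}$, and those of $b_k$ tend to zero. For $\gamma_k=1/k$ and $h_1=0$, however, $\langle h_{n+1},f_k\rangle=-k^{5/8}/n$ for $2\le k\le n$. Hence $|h_n|\to\infty$.

## III. THE PROOF OF THEOREM 2

We begin with two facts that do not require symmetry. Let $J=[m,m')$. If a sequence of vectors or operators satisfies $\|\sum_{l\le k}(B_l-B)\|\le\bar\epsilon k$ for all $k\ge m-1$, then summation by parts and the monotonicity of $\gamma_k$ give

$$\Big\|\sum_{k\in J}\gamma_k(B_k-B)\Big\|\le\bar\epsilon\,\big(2c_m+\gamma(J)\big).\tag{3.1}$$

Next, define $\mathbf X_J:F^J\to H$ by $\mathbf X_Je=\sum_{k\in J}\sqrt{\gamma_k}X_ke_k$, and define $\mathbf W_J$ likewise. Thus $\mathbf X_J\mathbf X_J^*=\sum_J\gamma_kX_kX_k^*$. Let $\boldsymbol\xi_J=(\sqrt{\gamma_k}\xi_k)_{k\in J}$, and let $T_J$ be the strictly lower triangular part of the operator matrix $\mathbf W_J^*\mathbf X_J$. With $e_k=\sqrt{\gamma_k}(\xi_k-W_k^*v_k)$, recursion (1.1) on $J$ becomes

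$$v_{m'}=v_m+\mathbf X_Je,\qquad(I+T_J)e=\boldsymbol\xi_J-\mathbf W_J^*v_m.\tag{3.2}$$

Moreover, $|v_k-v_m|\le\|\mathbf X_J\|\,|e|$ for $m\le k\le m'$.

Now assume the hypotheses of the theorem, and fix a small $t>0$. Cut the integers into consecutive blocks $U$, each as short as possible subject to $\gamma(U)\ge t$. In what follows, $o(1)$ refers to $\min U\to\infty$, and $C$ does not depend on $t$ or $U$. We omit the subscript $U$. By (3.1),

$$\mathbf X\mathbf X^*=tA+o(1),\qquad\mathbf X\boldsymbol\xi=o(1),\qquad|\boldsymbol\xi|^2=t\sigma^2+o(1).\tag{3.3}$$

Write $T=S+K$, with $S$ symmetric and $K$ skew. Since $2S$ is $\mathbf X^*\mathbf X$ minus its diagonal, $\|S\|\le Ct$ for late blocks. Put $\Theta=\max\{\vartheta_{k-1}:k\in U\}$. We claim that, for late blocks,

$$\|K\|\le\Theta+C(1+\Theta)\sqrt t.\tag{3.4}$$

To see this, split $U$ into pieces $J$ by Lemma B (to follow) with $\eta=\sqrt t$, and let $m_J=\min J$. By (2.3) and (3.1),

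$$\|\mathbf X_J\|^2\le g_J:=\frac{(2\pi+o(1))\Theta+C\eta}{\log m_J}.$$

By Lemma A ii) (to follow), the diagonal block of $K$ belonging to $J$ has norm at most

$$\frac{g_J}{2\pi}(\log|J|+2)\le(1+\eta+o(1))(\Theta+C\eta).$$

The block belonging to distinct pieces $J,J'$ is $\pm\frac12\mathbf X_J^*\mathbf X_{J'}$, which has norm at most $\frac12\sqrt{g_Jg_{J'}}$. Together, these off-diagonal blocks therefore form an operator of norm at most

$$\tfrac12\sum_Jg_J\le C(\Theta+\eta)\big(t/\eta+o(1)\big).$$

This proves (3.4).

Let $v$ and $v'$ be the errors before and after the block. Put $p=\mathbf X^*v$ and $r=\boldsymbol\xi-p$. By (3.2),

$$|v'|^2=|v|^2+2\langle p,e\rangle+|\mathbf Xe|^2,\qquad(I+K+S)e=r.\tag{3.5}$$

Skewness gives $\|(I+K)^{-1}\|\le1$. Hence $|e|\le2|r|$, and $e^0=(I+K)^{-1}r$ satisfies $|e-e^0|\le Ct|r|$.

*Part a):* By (3.4), $\|K\|\le\vartheta+C\sqrt t$ for late blocks. Put $q_0=[1+(\vartheta+C\sqrt t)^2]^{-1}$. We show that

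$$2\langle p,e^0\rangle\le2|\langle p,\boldsymbol\xi\rangle|-q_0|p|^2+(1-q_0)|\boldsymbol\xi|^2.\tag{3.6}$$

This is clear if $r=0$. Otherwise let $q=|e^0|^2/|r|^2$. We have $\langle r,e^0\rangle=|e^0|^2$ and $|r|^2=|e^0|^2+|Ke^0|^2$. Thus $q_0\le q\le1$, and $e^0=qr+f$ with $f\perp r$ and $|f|^2=q(1-q)|r|^2$.

The parallelograms spanned by $(p,r)$ and $(p,\boldsymbol\xi)$ have equal areas. So the component of $p$ orthogonal to $r$ has length at most $|p||\boldsymbol\xi|/|r|$, and

$$2\langle p,f\rangle\le2\sqrt{q(1-q)}\,|p||\boldsymbol\xi|\le q|p|^2+(1-q)|\boldsymbol\xi|^2.$$

Adding $2q\langle p,r\rangle=2q\langle p,\boldsymbol\xi\rangle-2q|p|^2$ and using $q_0\le q\le1$ yields (3.6).

By (3.3), we have $\langle p,\boldsymbol\xi\rangle=o(1)|v|$, $\ |p|^2\ge(\lambda t-o(1))|v|^2$, and $|p|^2+|r|^2\le Ct(1+|v|^2)$. Therefore (3.5) and (3.6) give, for late blocks,

$$|v'|^2\le(1-q_0\lambda t+Ct^2)|v|^2+(1-q_0)\sigma^2t+Ct^2.$$

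Along the block ends, the upper limit of $|v|^2$ is thus at most

$$\frac{(1-q_0)\sigma^2+Ct}{q_0\lambda-Ct}.$$

Inside a block the error changes by at most $Ct(1+|v|)$. Letting $t\to0$ proves a).

*Part b):* Now $p=-(I+K+S)e$, so (3.5) gives $|v'|^2\le|v|^2-(2-Ct)|e|^2$. By (3.4),

$$|p|\le\big(\sqrt{1+\|K\|^2}+Ct\big)|e|\le(1+C\sqrt t)\sqrt{1+\Theta^2}\,|e|.$$

Consequently, for late blocks,

$$|v'|\le|v|\exp\Big(-(1-C\sqrt t)\frac{\lambda t}{1+\Theta^2}\Big).$$

Since $\gamma_k=1/k$ and $\{\epsilon_n\}$ is slow, $\vartheta_k/\Theta\to1$ uniformly for $k\in U$. So $t/(1+\Theta^2)$ is asymptotic to the increment of $\tau_n$ over $U$. Also, $|v_k|\le(1+Ct)|v|$ inside the block. Choose $t$ with $(1-C\sqrt t)\lambda>\lambda'$ and multiply over the blocks. □

**Lemma A:** Suppose that $\|\mathbf X_J\|^2\vee\|\mathbf W_J\|^2\le g$.

i) $\|T_J\|\le Cg\log(2+|J|\wedge d)$, with an absolute constant $C$.

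ii) If $\mathbf W_J=\mathbf X_J$, then $\|\tfrac12(T_J-T_J^*)\|\le\frac g{2\pi}(\log|J|+2)$.

*Proof:* For an operator matrix $G$ on a sum of $N$ Hilbert spaces, let $\mathcal S(G)$ have the entries $\operatorname{sgn}(k-l)G_{kl}$. We first derive the bound of [10] for operator entries. With $\alpha_j=(2j-1)\pi/N$,

$$\operatorname{sgn}(k)=\frac1N\sum_{j=1}^N\cot(\alpha_j/2)\sin(k\alpha_j),\qquad|k|<N.$$

Indeed, the right side is odd in $k$. Its increment from $k$ to $k+1$ is the average of $\cos(k\alpha_j)+\cos((k+1)\alpha_j)$, which for $0\le k\le N-2$ equals one if $k=0$ and zero otherwise.

After complexification, multiplying the entries of $G$ by $\exp(i(k-l)\alpha)$ is a unitary conjugation. Hence

$$\|\mathcal S(G)\|\le\frac{\|G\|}N\sum_{j=1}^N|\cot(\alpha_j/2)|\le\frac4\pi\sum_{j\le N/2}\frac{\|G\|}{2j-1}\le\frac2\pi(\log N+2)\|G\|.$$

For ii), put $G=\mathbf X_J^*\mathbf X_J$. Then $T_J-T_J^*=\mathcal S(G-\frac g2I)$ and $\|G-\frac g2I\|\le g/2$.

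For i), put $G=\mathbf W_J^*\mathbf X_J$. Then $2T_J=\mathcal S(G)+G-\operatorname{diag}G$, which gives the bound with $|J|$. If $d<\infty$, taking traces as in [6] gives

$$\sum_{k\in J}\gamma_k(\|X_k\|^2+\|W_k\|^2)\le2dg.$$

Group consecutive indices greedily, so that each group is a singleton or contributes at most $g$ to this sum. Two adjacent groups contribute more than $g$, so there are at most $4d+1$ groups. The part of $T_J$ inside any one group has norm at most $g$. The part between groups is bounded as before, with $N\le4d+1$. □

**Lemma B:** Let $0<\eta\le1$. Every finite interval $U$ with $n=\min U$ sufficiently large can be split into intervals $J$ such that, with $m_J=\min J$,

$$\gamma(J)\le\frac{2\eta}{\log m_J},\qquad|J|\le m_J^{1+\eta},\qquad\sum_J\frac1{\log m_J}\le\frac{\gamma(U)}\eta+\frac3{\eta\log n}.$$

*Proof:* Starting from $m$, take the shortest $J=[m,m')$ such that $\gamma(J)\ge\eta/\log m$, or $m'\ge m^{1+\eta}$, or $U$ is exhausted. The first two bounds follow, because $\gamma_m\le\eta/\log m$ for large $m$.

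Pieces of the first kind contribute at most $\gamma(U)/\eta$ to the sum. After a piece of the second kind, $\log m$ has grown by a factor of at least $1+\eta$, so these pieces contribute at most $(1+\eta)/(\eta\log n)$. The last piece contributes at most $1/\log n$. □

## IV. THE PROOF OF THEOREM 3

*The data:* Take $n_1$ large, and put

$$N_j=2\lceil n_j/\log^3n_j\rceil,\qquad n_{j+1}=n_j+N_j,\qquad a_j=2n_j\epsilon_{n_j}.$$

Regard $\mathbb C$ and $H_j=\mathbb C^{N_j/2}$ as real Hilbert spaces. Let

$$H=\mathbb Ru\oplus H_1\oplus H_2\oplus\cdots,\qquad F=\mathbb C\oplus H,$$

and let $\Pi_j$ be the projection onto $\bigoplus_{l\ne j}H_l$. With $N=N_j$ and $\omega=\exp(2\pi i/N)$, define

$$\phi_p=N^{-1/2}(\omega^{-pq})_{q=1}^{N/2}\in H_j,\qquad0\le p<N.$$

Then $\sum_p\phi_p\phi_p^*$ is the identity of $H_j$, where $\phi_p^*$ is the conjugate transpose. Also, $\sum_p\phi_p=0$.

Set $y_k=(i\sigma,0)$ and $W_k=X_k$ for all $k$, and $X_k=0$ for $k<n_1$. For $k=n_j+p$ with $0\le p<N_j$, set

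$$X_k(z,x)=\sqrt\lambda\,(\operatorname{Re}z)\,u+\sqrt{a_j}\,z\phi_p+\sqrt{\lambda-\epsilon_k}\;\Pi_jx.$$

We verify (2.3). Slowness implies that $\epsilon_n\log n$ is bounded below for $n\ge2$, that $n\epsilon_n$ is eventually increasing, and that $\sum_{n_1\le k\le n}\epsilon_k\sim n\epsilon_n$. The operator $\sum_{k\le n}(A_k-\lambda I)$ has the following blocks.

- The block on $\mathbb Ru$ is $O(1)$, and the blocks between different $H_j$ vanish.
- The block on $H_j$ is the sum of $-(1+o(1))n\epsilon_nI$, a term $O(n/\log^3n)$, and an operator between $0$ and $2n\epsilon_nI$. Its norm is at most $(1+o(1))n\epsilon_n$, uniformly in $j$.
- The block between $\mathbb Ru$ and $H_j$ vanishes unless $n_j\le n<n_{j+1}$, since $\sum_p\phi_p=0$. In that case its norm is at most $\sqrt{\lambda a_jN_j}=o(n\epsilon_n)$.

This gives (2.3). In the same way, $|\sum_{k\le n}b_k|\le\sigma\sqrt{a_jN_j}=o(n)$. So the data are admissible, with $b=0$.

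*The dynamics on one block:* At time $n_j$, the iterate has no component in $H_j$. Let $s_j$ be its $u$-coordinate. During $[n_j,n_{j+1})$, the component in $\mathbb Ru\oplus H_j$ evolves independently of the rest. Put

$$t_j=\gamma_{n_j}N_j,\qquad g_j=\gamma_{n_j}a_j,\qquad\kappa_j=\frac{g_j}{2\pi}\log N_j,\qquad\nu_j=1-\frac{\gamma_{n_{j+1}}}{\gamma_{n_j}}.$$

Then $t_j\to0$, $g_j\to0$, and $\kappa_j\sim\vartheta_{n_j}$. The estimates below hold along any sequence of indices $j\to\infty$ for which

$$(1+\kappa_j)\nu_j\to0.\tag{4.1}$$

Give $\mathbb C^N$ the inner product $N^{-1}\operatorname{Re}\sum_p\bar e_pe'_p$, so that the constant vector $\mathbf 1$ has norm one. Let $e_p$ be the $\mathbb C$-component of $y_k-X_k^*h_k$ at $k=n_j+p$. With $\Delta=\operatorname{diag}(\gamma_{n_j+p}/\gamma_{n_j})$, the recursion reads

$$e+(T'+T'')\Delta e=r\mathbf 1,\qquad s_{j+1}=s_j+\sqrt\lambda\,t_j\langle\mathbf 1,\Delta e\rangle,\tag{4.2}$$

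where $r=i\sigma-\sqrt\lambda s_j$ and

$$(T'e)_p=g_j\sum_{l<p}\phi_p^*\phi_l\,e_l,\qquad(T''e)_p=\lambda\gamma_{n_j}\sum_{l<p}\operatorname{Re}e_l.$$

Let $K$ be the skew part of $T'$. We have $\|T'-K\|\le g_j$, $\ \|T''\|\le\lambda t_j$, and $\|\Delta-I\|\le\nu_j$. Lemma A ii) gives $\|K\|\le\kappa_j+g_j$. By (4.1), the first equation of (4.2) is therefore

$$(I+K+R)e=r\mathbf 1,\qquad\|R\|=o(1),\tag{4.3}$$

with $R$ real-linear.

The vector $\mathbf 1$ is almost an eigenvector of $K$. Summing geometric series, we find

$$(T'\mathbf 1)_p=\frac{g_j}N\sum_{q=1}^{N/2}\frac{\omega^q}{1-\omega^q}\,(1-\omega^{pq}),\qquad\frac{\omega^q}{1-\omega^q}=-\frac12+\frac i2\cot\frac{\pi q}N.$$

The part that does not depend on $p$ is $i\kappa_j+O(g_j)$. The remaining part is a combination of the orthonormal vectors $(\omega^{pq})_p$ with coefficients $O(g_j/q)$, so it has norm $O(g_j)$. Thus $K\mathbf 1=i\kappa_j\mathbf 1+o(1)$.

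Put $z=r/(1+i\kappa_j)$. Since $K$ is complex-linear, $(I+K+R)z\mathbf 1=r\mathbf 1+o(|z|)$. The inverse of $I+K+R$ eventually has norm at most two, so

$$e=z\mathbf 1+o(|z|).\tag{4.4}$$

In particular, (4.2) gives

$$s_{j+1}=s_j+\sqrt\lambda\,t_j\Big[\frac{\sigma\kappa_j-\sqrt\lambda\,s_j}{1+\kappa_j^2}+o(1+|s_j|)\Big].\tag{4.5}$$

*Part a):* Here $c_n\sim\pi\vartheta/(\epsilon_n\log n)$. Hence (4.1) holds along all $j$, and $\sum t_j=\infty$. By (4.5), $s_j\to\sigma\vartheta/\sqrt\lambda$. The $u$-coordinate changes by $O(t_j)$ within block $j$.

During that block, the $H_j$-component has squared norm at most $g_jt_j|e|^2=o(t_j)$. The components in the other $H_l$ are multiplied by $1-\gamma_k(\lambda-\epsilon_k)$ at each step. So the squared norm $V_j$ of $h_{n_j}-s_ju$ satisfies

$$V_{j+1}\le(1-\lambda t_j)V_j+o(t_j)$$

for large $j$. Hence $V_j\to0$, which proves a).

*Part b):* Now $\nu_j=O(\log^{-3}n_j)$ and $\kappa_j=o(\log n_j)$, so (4.1) holds. The number $r$ is real. By (4.3) and (4.4),

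$$r\langle\mathbf 1,e\rangle=(1+o(1))|e|^2=(1+o(1))\frac{r^2}{1+\kappa_j^2}.$$

Also, $|\langle\mathbf 1,(\Delta-I)e\rangle|\le\nu_j|e|=o(|r|/(1+\kappa_j^2))$. Hence

$$s_{j+1}=s_j\Big[1-(1+o(1))\frac{\lambda t_j}{1+\kappa_j^2}\Big].$$

The error terms are bounded in terms of $n_j$ alone, so all these factors are positive if $n_1$ is large. Finally, $t_j/(1+\kappa_j^2)\sim\tau_{n_{j+1}}-\tau_{n_j}$, and the $u$-coordinate changes by $o(|s_j|)$ within the block. Taking the product over $j$ proves b). □

## V. THE PROOFS OF THEOREMS 1 AND 4

When $\|\exp(-sA)\|\le M\exp(-\lambda s)$, we use the norm

$$|x|_*=\sup_{s\ge0}\ \exp(\lambda s)\,|\exp(-sA)x|.$$

It satisfies $|x|\le|x|_*\le M|x|$ and $|\exp(-sA)x|_*\le\exp(-\lambda s)|x|_*$.

*Proof of Theorem 1:* Clearly i) implies ii).

Assume ii). If $\sum\gamma_k<\infty$, take $H=\mathbb R$, $h_1=1$, and $y_k=0$, with $X_k=1$ when $\gamma_k<1$ and $X_k=0$ otherwise. Then $h_n$ has a positive limit, contrary to ii). So $\sum\gamma_k=\infty$.

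Suppose next that $M_n=\max_{2\le k\le n}c_k\log k$ tends to infinity. Since $c_{n+1}\le c_n\le M_n/\log n$, the ratio $M_n/\log n$ is nonincreasing. Thus $\epsilon_n=1/M_n$ is slow. Take the data of Section IV for this sequence, with $\lambda=\sigma=1$.

There are infinitely many $n$ with $M_n=c_n\log n$. For such an $n$, put $\eta=M_n^{-1/2}$. Every $k\in[n^{1-\eta},n]$ satisfies

$$(1-\eta)M_n\le c_k\log k\le M_k\le M_n.$$

On these intervals, therefore, $\vartheta_k\to1/\pi$ and $c_k/c_n\to1$ uniformly. Their total gain is at least $\sqrt{M_n}-O(1)$. In particular, (4.1) holds for the blocks that they contain. If $h_n\to0$, then (4.5) gives $s_{j+1}-s_j\ge t_j/4$ for all late blocks of this kind. Summing over one such interval contradicts the boundedness of $s_j$. Hence ii) implies iii).

Assume iii), and let $h=A^{-1}b$. The spectral condition gives $\|\exp(-sA)\|\le M\exp(-\lambda s)$ for some $M,\lambda>0$. Cut the integers into blocks $U$, each as short as possible subject to $\gamma(U)\ge1$. Split the late blocks by Lemma B, with a small fixed $\eta$. Since $c_m=O(1/\log m)$, (3.1) shows that the pieces of late blocks satisfy

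$$\gamma(J)\vee\|\mathbf X_J\|^2\vee\|\mathbf W_J\|^2\le g_J:=C\eta/\log m_J.$$

Thus $\sum_Jg_J\le C$ and $g_J\log(2+|J|)\le C\eta$, with $C$ independent of $\eta$. By (3.1) again, the quantities $\alpha$ and $\delta$ of Lemma C (to follow) tend to zero, and $|\boldsymbol\xi_U|\le C$. That lemma shows that the errors $v,v'$ before and after a block satisfy

$$|v'|_*\le\big(\exp(-\lambda)+C\eta+o(1)\big)|v|_*+C\eta+o(1).$$

It also bounds the errors inside the block by $C(|v|+\eta)+o(1)$. Hence $\limsup|v_n|\le C\eta$ for all small $\eta$, and i) follows. □

*Proof of Theorem 4:* Split $U=[k,2k\wedge n)$ into pieces of length $w_k$, the last possibly shorter. There are at most $2k/w_k$ pieces, and we may take $g_q=2Mw_k/k$ in Lemma C. Then $\sum g_q\le4M$, $\ \rho\le2M\rho_k$, and $|\boldsymbol\xi_U|\le\sigma$. Summation by parts gives $\alpha\le\rho_0$ and $\delta\le\delta_k\le6\delta$.

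Now (5.2) gives (2.5), and (5.1) gives

$$|v_l|_*\le\big((k/l)^\lambda+C\rho_0\big)|v_k|_*+C(\delta_k+\sigma\rho_k),\qquad k\le l\le2k\wedge n.$$

Choose $\rho_0$ so small that Lemma C applies and $2^{-\lambda}+C\rho_0<2^{-\beta}$. Iterating over $k=m,2m,4m,\dots$ and summing a geometric series yields (2.4). □

*Proof of Corollary 1:* For large $m$ and all $n$, the hypotheses of Theorem 4 hold with fixed $M$ and $\sigma$. We can take $w_k=o(k)$ if $d<\infty$ and $w_k=o(k/\log k)$ otherwise, so $\rho_k\to0$. The means of $z_k$ tend to zero exactly when $\delta_k$, computed with $n\ge2k$, tends to zero. Apply (2.4) and (2.5). □

*Proof of Corollary 2:* By [9, Lemma 1], the squared norm of a centered Gaussian vector with covariance $\Gamma$ differs from its mean by more than $2\sqrt{s\operatorname{tr}\Gamma^2}+2s\|\Gamma\|$ with probability at most $2\exp(-s)$. For a unit vector $x$, the covariance of $(\langle x,\zeta_l\rangle)_{l\in J}$ satisfies $\operatorname{tr}\Gamma^2\le2M|J|$ and $\|\Gamma\|\le2M|J|^{1-a}$.

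Take $s=CD$, and use a union bound over the intervals $J\subset[m,n)$ and a $\frac14$-net of at most $9^{2d+1}$ unit vectors. With probability at least $1-\eta$, all these intervals satisfy

$$\Big\|\sum_{l\in J}(\zeta_l\zeta_l^T-E\zeta_l\zeta_l^T)\Big\|\le C\big(\sqrt{D|J|}+D|J|^{1-a}\big).$$

The right side is at most $C(|J|+D^{1/a})$. For large $C_1$, Theorem 4 therefore applies with $w_k=\lceil D^{1/a}\rceil$ and $\beta=1$, after $M$ and $\sigma$ are enlarged by constant factors. Since $k\rho_k\le Cm$ and $k\delta_k\le C\sigma(\sqrt{Dn}+Dn^{1-a})$, the result follows from (2.4). □

**Lemma C:** Let $U=[m,m')$ be split into consecutive intervals $J_1,\dots,J_Q$, and let

$$g_q\ge\gamma(J_q)\vee\|\mathbf X_{J_q}\|^2\vee\|\mathbf W_{J_q}\|^2.$$

Suppose that $\|A\|\le M$ and $\sum g_q\le M$. Put

$$\rho=\max_qg_q\log(2+|J_q|\wedge d),$$

$$\alpha=\max_{l\in U}\Big\|\sum_{k=m}^l\gamma_k(A_k-A)\Big\|,\qquad\delta=\max_{l\in U}\Big|\sum_{k=m}^l\gamma_kz_k\Big|.$$

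If $\alpha\le1$ and $\rho$ is below a small absolute constant, then for $m\le l\le m'$,

$$\big|v_l-\exp\big(-\gamma([m,l))A\big)v_m\big|\le C\big[(\alpha+\rho)|v_m|+\delta+\rho|\boldsymbol\xi_U|\big],\tag{5.1}$$

and

$$\delta\le C\Big[\max_{m\le l\le m'}|v_l|+\rho|\boldsymbol\xi_U|\Big].\tag{5.2}$$

Here $C$ depends only on $M$.

*Proof:* The hypotheses persist when $U$ is shortened from the right. So it suffices to prove (5.1) for $l=m'$, and (5.2) with $|\sum_U\gamma_kz_k|$ in place of $\delta$.

Let $x_q$ be the error at the start of $J_q$, and let $x_{Q+1}=v_{m'}$. Put

$$t_q=\gamma(J_q),\qquad B_q=\sum_{J_q}\gamma_kA_k,\qquad Z_q=\sum_{J_q}\gamma_kz_k.$$

By Lemma A i), $\|T_{J_q}\|\le C\rho\le\frac12$. Hence (3.2) gives

$$x_{q+1}=x_q+Z_q-B_qx_q+R_q,$$

where

$$\|B_q\|\le g_q,\qquad|R_q|\le C\rho\big(\sqrt{g_q}\,|\boldsymbol\xi_{J_q}|+g_q|x_q|\big).$$

By the Cauchy–Schwarz inequality, $\sum_q\sqrt{g_q}|\boldsymbol\xi_{J_q}|\le\sqrt M|\boldsymbol\xi_U|$. Summing over $q$ proves (5.2).

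Put $V=|v_m|+\delta+\rho|\boldsymbol\xi_U|$. The discrete Gronwall inequality gives $|x_q|\le CV$. The vectors $f_q=x_q-\sum_{p<q}Z_p$ then satisfy

$$|f_q-x_q|\le\delta,\qquad\sum_q|f_{q+1}-f_q|\le CV.$$

Summation by parts yields $|\sum_{p<q}(B_p-t_pA)f_p|\le C\alpha V$. Writing $\Omega$ for the bracket in (5.1), we obtain

$$\Big|f_q-v_m+\sum_{p<q}t_pAf_p\Big|\le C\Omega,\qquad1\le q\le Q+1.$$

The vectors $\exp(-(t_1+\cdots+t_{q-1})A)v_m$ satisfy the same inequality in place of $f_q$, because $\sum t_p^2\le M\rho$. Applying Gronwall's inequality to the difference proves (5.1). □
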